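# One Correction, Many Trials: The Minimax Regret of Online Deferral for Every Router and Response Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding out whether an expert is worth its fee can cost as much as learning to correct its answers. We study online deferral with learned corrections and no model of the data, and characterize its minimax regret for every class of routers and every class of corrections. For a fixed number of experts, and up to logarithmic factors, the regret over $T$ rounds is the regret of routing alone plus

$$\max_{mn\le T}\; r(n)\,\min\{\Lambda(m),\,T/(mn)\}.$$

Here $r(n)$ is the full-information regret of the correction class, and $\Lambda(m)$ is an eluder-type count for the router class. The upper bound is a reduction to an arbitrary contextual bandit algorithm and an arbitrary online regression algorithm. The lower bound holds for each pair of classes separately. With one expert and corrections of complexity $B$, the extra term is $\min\{DB,\sqrt{BT}\}$, where $D$ is the routers' eluder dimension. For confidence thresholds on independent uniform scores, it is $B^{2/3}T^{1/3}$.

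## 1 Introduction

In learning to defer (L2D), a router decides whether to pay an expert or rely on an internal prediction (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) let the learner also correct the answer it buys, using a *response* learned from earlier purchases. They obtain $O(\sqrt T\log T)$ regret when one parametric model contains the optimal responses and a second, linear model gives their risks. This leaves open what it costs to learn routing and correction together when neither model is available.

The two costs need not add. Suppose a forecasting service can buy reports that may be useful in only one kind of weather. To test the reports in fog, it must buy enough of them to fit a correction. A failed trial in fog says nothing about storms, so the service must pay again. The best policy uses a single correction, but finding that policy may require learning many. The number of trials depends on the router class, and the price of each depends on the response class.

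We show that these trials account for the whole interaction. Our contributions are as follows.

(i) We prove a lower bound for every router class and every response class, in terms of one quantity for each class. It requires only that experts can also give answers that need no correction.

(ii) We give an algorithm, Subsidized Routing, that attains this bound up to logarithmic factors whenever the number of experts or the routers' Littlestone dimension is bounded. It does not need to know the number of trials.

(iii) We derive the resulting rates. The cost of a parametric response is additive when the routers have finite eluder dimension, and multiplies the $\sqrt T$ term otherwise. Confidence thresholds on random scores fall strictly between these cases.

## 2 Related work

**Learning to defer.** Mao et al. (2024) study deferral for regression, and Duy et al. (2026) study online deferral with varying experts. Both use the expert's answer unchanged. The protocol with learned responses is due to Montreuil et al. (2026). Their explicit bound multiplies the response-learning error by the dimension of the risk model, and they give no lower bound. We remove both of their models and identify when such a product is necessary.

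**Online bandits.** For finite classes $\Pi$ and $\mathcal F$, exponential weights over router–response pairs gives regret $O(\sqrt{KT\log(|\Pi||\mathcal F|)})$, following Auer et al. (2002) and Zolghadr et al. (2013). This loses the fast rate of squared-loss regression. Corralling one learner per router (Agarwal et al., 2017) can keep that rate, but costs a polynomial in $|\Pi|$. Singla et al. (2017) study learning arms without a router class, and we borrow their device of discarding feedback to fix its arrival rate. Our subsidies draw on the loss biases of Luo et al. (2022) and the count-based optimism of Brafman and Tennenholtz (2002).

**Eluder dimension.** Our count $\Lambda$ refines the combinatorial eluder dimension (Russo and Van Roy, 2013; Foster et al., 2021; Li et al., 2022). Products of a dimension and an error budget appear in corruption-robust bandits with a correct reward model (He et al., 2022; Ye et al., 2023). Here there is no reward model, and the product is shown to be necessary class by class.

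## 3 Background

**Direct deferral.** There are $K\ge1$ experts and a free action $0$. A router is a map $\pi:\mathcal X\to\{0,\dots,K\}$, and $\Pi$ is a class of routers. Without correction, deferral is a contextual bandit problem. On round $t$, the environment chooses a context $x_t$ and costs $c_t\in[0,1]^{K+1}$, possibly depending on earlier actions. The learner sees $x_t$ and draws $I_t$ from a distribution $p_t$ determined by its observed history. It then sees $c_t(I_t)$ and $c_t(0)$. The minimax pseudo-regret is

$$V_T(\Pi)=\inf_{\text{learner}}\ \sup_{\text{environment},\,\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[c_t(I_t)-c_t(\pi(x_t))\big].$$

Let $d\le\log_2|\Pi|$ be the multiclass Littlestone dimension of $\Pi$. We assume $1\le d<\infty$, since $d=0$ means a single router and $d=\infty$ forces linear regret. Put

$$\kappa=d\ln(KT+1),\qquad K_\Pi=\max_x\big|\{\pi(x):\pi\in\Pi\}\setminus\{0\}\big|.$$

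We use two known facts. First, there is a set $\mathcal C$ of at most $e^\kappa$ *rules*, each mapping context histories to actions, with the following property. For every $\pi\in\Pi$ and every $x_1,\dots,x_T$, some rule outputs $\pi(x_1),\dots,\pi(x_T)$. The rules run Littlestone's standard optimal algorithm and override it at most $d$ times (Ben-David et al., 2009; Daniely et al., 2015). Second, for universal constants $c,C>0$,

$$c\min\Big\{T,\sqrt{\max\{d,K_\Pi\}\,T}\Big\}\le V_T(\Pi)\le C\sqrt{K\kappa T}.\tag{1}$$

The lower bound combines those two papers with Auer et al. (2002). The upper bound is Exp4.P (Beygelzimer et al., 2011) run on $\mathcal C$.

**Online regression.** Let $\mathcal F$ be a nonempty class of functions $\mathcal Z\to[-1,1]$. A deterministic forecaster sees $z_s$, predicts $\hat y_s\in[-1,1]$, and then sees $y_s\in[-1,1]$. Write $r(n)$ for the minimax value of

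$$\sum_{s\le n}(y_s-\hat y_s)^2-\inf_{f\in\mathcal F}\sum_{s\le n}(y_s-f(z_s))^2.$$

Rakhlin and Sridharan (2014) study this quantity for general classes. It satisfies $0\le r(n)\le n$, and an optimal forecaster exists (Appendix B.2). That forecaster also has regret at most $r(n)$ on shorter sequences, because we can pad them with examples $(z,f(z))$.

## 4 Protocol and comparator

**Protocol.** We subtract the internal prediction from the outcome and rescale, so the free action predicts $0$. On round $t$, the environment chooses $x_t$, fees $\beta_{t,j}\in[0,1]$, answers $M_{t,j}\in\mathcal Z$, and an outcome $Y_t\in[-1,1]$. These may be random and may depend on earlier rounds.

The learner sees the context and fees and selects $I_t$. Action $0$ costs $C_t=Y_t^2$. A query to $j$ reveals only $M_{t,j}$. The learner then predicts $\widehat Y_t$ and pays $C_t=(Y_t-\widehat Y_t)^2+\beta_{t,j}$. The outcome is revealed after every round. All strategies are assumed measurable.

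An unavailable expert can be represented by a fixed answer and fee $1$. Replacing such a query by the free action never costs more.

**Response class.** A response $f\in\mathcal F$ maps an answer to a prediction. An answer is an arbitrary record and may contain the expert's identity and public features. Thus $\mathcal F$ can describe both shared and identity-specific corrections.

We assume that $\mathcal Z$ contains a *plain answer* $\langle v\rangle$ for each $v\in[-1,1]$, with $f(\langle v\rangle)=v$ for all $f$. These symbols can be adjoined to any class without changing $r$. They make direct deferral a special case and are used only in the lower bounds. Appendix B.4 obtains the interaction term without them for classes of odd functions.

**Comparator and regret.** The pair $(\pi,f)$ pays $C_t(\pi,f)=Y_t^2$ if $\pi(x_t)=0$, and $(Y_t-f(M_{t,j}))^2+\beta_{t,j}$ if $\pi(x_t)=j\ne0$. We study

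$$V_T(\Pi,\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{environment},\,\pi\in\Pi,\,f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big[C_t-C_t(\pi,f)\big].$$

Neither class is assumed to fit the data. In particular, different routers may have different best responses.

## 5 Subsidized Routing

The algorithm leaves all query decisions to a direct-deferral algorithm, which we call the *base router*. It trains responses on the resulting purchases and lowers the reported cost of experts whose responses may still be poor. Set $J=\lceil\log_2T\rceil$ and $L=J+1$. Let $\mathcal N$ be the set of powers of two in $[1,T]$.

### 5.1 Training the responses

**Levels.** Let $p_t$ be the base router's distribution. The *level* of expert $j$ is the smallest $k\in\{0,\dots,J-1\}$ with $p_t(j)\ge2^{-k}$, or $J$ if there is none. Write $A_t^k$ for the set of experts at level $k$. Every $j\in A_t^k$ has $p_t(j)\le2^{1-k}$.

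After buying from an expert $j$ at level $k<J$, we *retain* the example with probability $2^{-k}/p_t(j)$. Each answer at that level is therefore bought and retained with probability exactly $2^{-k}$.

**Pooling.** For each level $k<J$ and rule $u\in\mathcal C$, we keep a forecaster and a weight, initially $1$. The forecaster runs the optimal regression strategy afresh on blocks of $1,2,4,\dots$ examples.

For $j\in A_t^k$, the response $g_{t,j}$ is the weighted average of the level-$k$ forecasters whose rules currently choose $j$. We set $g_{t,j}=0$ if there are no such rules or if $k=J$. A query to $j$ deploys $\widehat Y_t=g_{t,j}(M_{t,j})$.

If the example is retained, each of these forecasters receives $(M_{t,j},Y_t)$. A forecaster that predicted $\hat y$ has its weight multiplied by

$$\exp\Big(\tfrac18\big[(Y_t-\widehat Y_t)^2-(Y_t-\hat y)^2\big]\Big).$$

This is the specialist update of Freund et al. (1997), with one learner per subsequence as in Blum and Lykouris (2020).

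### 5.2 Bounding response error

We must control the error on every round on which the comparator queries, including rounds on which we do not. Say that $\pi$ *visits* level $k$ at time $t$ if $\pi(x_t)\in A_t^k$, and let $N_k(\pi)$ be its total number of such visits. For $0\le k\le J$ and $n\ge1$, define

$$\bar r(n)=r(n)+8\min\{n,\kappa\},\qquad \gamma_n=\frac{2\bar r(n)}n\le18,\qquad q_{k,n}=\min\{2^kn,T\}.$$

**Lemma 1 (Response error along any router).** *Fix $(\pi,f)$. If $\pi(x_t)=j\ne0$, let $X_t=(Y_t-g_{t,j}(M_{t,j}))^2-(Y_t-f(M_{t,j}))^2$. Otherwise let $X_t=0$. In every environment,*

$$\mathbb E\sum_{t=1}^TX_t\le\sum_{k=0}^J\sum_{n\in\mathcal N}\gamma_n\,\mathbb E\min\{N_k(\pi),q_{k,n}\}.$$

Appendix A.1 gives the proof. The lemma says that it suffices to refund $\gamma_n$ on a router's first $q_{k,n}$ visits to level $k$.

### 5.3 Choosing an action

We open an *account* for each level $k$ and each $n\in\mathcal N$. While open, account $(k,n)$ offers $\gamma_n$ to each $j\in A_t^k$ such that some $\pi\in\Pi$ with $\pi(x_t)=j$ has made fewer than $q_{k,n}$ earlier visits to level $k$. The offer is *taken* if $I_t=j$. The account closes once $q_{k,n}$ offers have been taken.

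Let $b_t(j)$ be the total offered to $j$, with $b_t(0)=0$. We draw $I_t\sim p_t$ and run the base router on the costs

$$\tilde c_t(0)=Y_t^2,\qquad \tilde c_t(j)=(Y_t-g_{t,j}(M_{t,j}))^2+\beta_{t,j}-b_t(j),$$

rescaled from $[-18L,5]$ to $[0,1]$. Both $\tilde c_t(0)$ and $\tilde c_t(I_t)$ are observed.

## 6 Theory

How many times must a learner pay for a correction that the comparator uses once? We first define the relevant count and then show that it determines the regret.

### 6.1 Counting trials

A *trial sequence* of length $m$ is a list $(x_1,S_1),\dots,(x_m,S_m)$ of contexts and possibly empty sets $S_i\subseteq\{1,\dots,K\}$. Each pair $(i,j)$ with $j\in S_i$ must have a *witness* $\pi\in\Pi$ satisfying

$$\pi(x_i)=j,\qquad \pi(x_{i'})\notin S_{i'}\quad\text{for all }i'<i.$$

Thus no trial at an earlier context concerns a query that this witness would make. Let $\Lambda(m)$ be the largest value of $\sum_i|S_i|$ over trial sequences of length $m$.

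We have $\Lambda(1)=K_\Pi$ and $1\le\Lambda(m)\le mK_\Pi$. For one expert, $\Lambda(m)=\min\{m,D\}$, where $D$ is the combinatorial eluder dimension of $\Pi$ relative to the router that never queries.

**Lemma 2 (Counting offers).** *Fix contexts $x_1,\dots,x_T$, sets $A_t\subseteq\{1,\dots,K\}$, and an integer $1\le q\le T$. Call $(t,j)$ novel if $j\in A_t$ and some $\pi\in\Pi$ has $\pi(x_t)=j$ and $|\{s<t:\pi(x_s)\in A_s\}|<q$. There are at most $9q\,\Lambda(\lfloor T/q\rfloor)$ novel pairs.*

For a nonnegative function $\rho$, define the *trial price*

$$P_T(\rho)=\max_{m,n\ge1,\ mn\le T}\ \rho(n)\,\min\Big\{\Lambda(m),\frac{T}{mn}\Big\},$$

where $m$ and $n$ are integers. To interpret it, split the horizon into $m$ phases. Running every trial for $n$ purchases costs $\Lambda(m)\rho(n)$. Skipping a trial risks missing a gain of $\rho(n)/n$ on each of $T/m$ rounds. The learner pays the smaller amount.

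### 6.2 Regret guarantee

**Theorem 3 (Minimax regret of deferral with learned responses).** *For all $T$ and $K$, every router class $\Pi$ with $1\le d<\infty$, and every response class $\mathcal F$,*

$$\max\Big\{\frac{V_T(\Pi)}2,\ \frac{P_T(r)}{80}\Big\}\ \le\ V_T(\Pi,\mathcal F)\ \le\ 23L\,V_T(\Pi)+72L^2P_T(\bar r).$$

*Consequently, $V_T(\Pi,\mathcal F)$ equals $V_T(\Pi)+P_T(r)$ up to a factor*

$$O\Big(L^2\sqrt{\min\{K,d\}\ln(KT+1)}\Big).$$

*If $r(n)\ge\min\{n,\kappa\}$ for all $n\le T$, the factor is $O(L^2)$ for all $K$ and $d$.*

The factor does not depend on $\mathcal F$. The upper bound also holds with any base router and any forecaster, using their guarantees in place of $V_T(\Pi)$ and $r$, provided the latter is at most $n$.

**Proof idea.** For the upper bound, the subsidies cancel the error in Lemma 1, and Lemma 2 bounds what we spend on them. Closing an account loses no more than the account has already spent.

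For the lower bound, we hide an independent hard regression stream behind each pair in a trial sequence. A stream advances only when queried, and the public outcomes reveal nothing about it. Each query costs slightly more than the free action. A comparator that knows the right response gains the same amount on every round of the phase until the stream ends. The learner must either pay to exhaust the streams or leave some comparator a lasting gain. Appendices A and B give the proofs.

**Comparison with the linear model.** Under the two assumptions of Montreuil et al. (2026), take $\Pi$ to be the greedy routers for a $1/T$-net of risk parameters. Take $\mathcal F$ to be their identity responses, clipped to the outcome range. Some pair is then within $O(1/T)$ of their conditional oracle on each round, and both $d$ and $r(T)$ are $O(\log T)$ for fixed problem parameters. Theorem 3 therefore recovers a $\widetilde O(\sqrt T)$ bound in expectation. In that model, their algorithm is efficient, has fewer logarithmic factors, and has a high-probability guarantee.

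## 7 Examples

Throughout this section, $\widetilde\Theta$ hides powers of $\log(KT+1)$.

**Parametric responses.** Say that $\mathcal F$ has *complexity $B$* if $r(n)=\widetilde\Theta(\min\{n,B\})$ for $n\le T$. Examples are lookup tables with $B$ cells, and classes of size $2^{O(B)}$ that realize all sign patterns on $B$ answers. Then

$$P_T(r)=\widetilde\Theta\Big(\max_{m\le T}\min\{B\Lambda(m),T/m\}\Big),$$

where the lower bound takes $n=\min\{B,\lfloor T/m\rfloor\}$. For $KB\le T$ and $d\le T$, Theorem 3 and (1) give the following rates.

| Router class | $\Lambda(m)$ | Minimax regret, up to logarithms |
|---|---|---|
| Always query a fixed expert ($K\ge2$) | $K$ | $\sqrt{KT}+KB$ |
| Query one expert on one context ($\mathcal X$ infinite) | $Km$ | $\sqrt{KBT}$ |
| Any class with $K=1$ and eluder dimension $D$ | $\min\{m,D\}$ | $\sqrt{dT}+\min\{DB,\sqrt{BT}\}$ |

The first two classes both have $d=1$ and direct-deferral regret $\widetilde\Theta(\sqrt{KT})$. The separate regrets of routing and correction therefore do not determine the joint regret.

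More generally, if $\Lambda$ is bounded, then $P_T(r)\le r(T)\sup_m\Lambda(m)$ and the response cost is additive. If $\Lambda$ is unbounded, then $\Lambda(m)\ge m$ and the regret is $\widetilde\Omega(\sqrt{BT})$.

**Nonparametric responses.** Suppose $r(n)=\widetilde\Theta(n^\alpha)$. For $1/2\le\alpha\le1$,

$$n^\alpha\min\{\Lambda(m),T/(mn)\}\le\Lambda(m)^{1-\alpha}(T/m)^\alpha\le K_\Pi^{1-\alpha}T^\alpha.$$

When $K_\Pi\le T$, the choice $m=1$, $n=\lfloor T/K_\Pi\rfloor$ attains this up to a constant. For $\alpha<1/2$, the bound for $\alpha=1/2$ still applies. Every fixed router class thus has regret $\widetilde\Theta(T^{\max\{1/2,\alpha\}})$.

For example, the 1-Lipschitz corrections of a bounded scalar answer have $r(n)=O(\sqrt n)$, by exponential weights on a net. Competing with all of them costs $\widetilde O(\sqrt{KdT})$. The standard bandit bound over routers and a net gives only $T^{2/3}$.

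**Confidence thresholds.** A common rule defers when a confidence score is low. This class has infinite Littlestone dimension, but it is learnable when the scores are random.

**Theorem 4 (Threshold routers).** *Let $K=1$ and $\pi_\theta(x)=\mathbf 1\{x\le\theta\}$ for $\theta\in[0,1]$. Suppose each $x_t$ is uniform on $[0,1]$ and independent of the past, and the environment chooses the rest of the round after seeing it. For every $\mathcal F$, the minimax regret is*

$$\widetilde\Theta\Big(\sqrt T+\max_{mn\le T}r(n)\min\{\sqrt m,\ T/(mn)\}\Big).$$

*For responses of complexity $B\le T$, this is $\widetilde\Theta(\sqrt T+B^{2/3}T^{1/3})$.*

The factor $\sqrt m$ is the order of the longest decreasing subsequence of $m$ random scores (Appendix C).

**Independent rounds.** The general lower bound uses an environment that reacts to past queries. The interaction already occurs without such reactions (Appendix D).

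**Proposition 5.** *Let $\mathcal F$ be the $\pm1$-valued parities on $\mathbb F_2^{2B}$, with $B\ge3$ and plain answers adjoined. For every $\Pi$ and $m\le T$ with $\Lambda(m)\ge2$, every learner has regret at least $\min\{B\Lambda(m),T/m\}/128$ in some environment whose rounds are independent and ignore the learner's actions.*

## 8 Conclusion

The cost of learning to correct expert answers is set by the regression regret of the responses and the trial sequences of the routers. Three questions remain. Our bounds can differ by $\sqrt{\min\{K,d\}}$, beyond logarithms, when both parameters are large and the responses are simple. Our algorithm enumerates a cover of the routers and is not efficient in general. Finally, particular classes may have smaller regret on fully i.i.d. data.

**AI use statement.** This paper, including its proofs, was produced by an AI system and has not been independently refereed.

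## Appendix A. Proof of the upper bound

### A.1 Proof of Lemma 1

Fix a level $k<J$. Call a visit of $\pi$ to this level *retained* if $I_t=\pi(x_t)$ and the example is retained. Let $Z$ count the retained visits.

**Retained visits.** For $y\in[-1,1]$, the map $p\mapsto e^{-(y-p)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, an update never increases the total weight at level $k$. Every weight therefore stays at most $|\mathcal C|\le e^\kappa$. Hence, on the examples received by any one forecaster, the deployed loss exceeds that forecaster's loss by at most $8\kappa$.

This holds pathwise for all rules, so we may choose one that agrees with $\pi$ on the realized contexts. Its forecaster receives exactly the retained visits, and its block of length $n$ begins at example number $n$. Since also $X_t\le4$,

$$\sum_{\text{retained visits}}X_t\le\min\Big\{4Z,\ 8\kappa+\sum_{n\in\mathcal N,\,n\le Z}r(n)\Big\}\le\sum_{n\in\mathcal N}\bar r(n)\mathbf 1\{Z\ge n\}.$$

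The last step is trivial if $Z=0$. Otherwise it uses $4Z\le8n$ for the largest $n\in\mathcal N$ with $n\le Z$.

**All visits.** The levels and $X_t$ are fixed before $I_t$ is drawn. Given the past and the current round's data, a visit is retained with probability $2^{-k}$. Thus

$$\mathbb E\sum_{\text{visits to }k}X_t\le2^k\sum_{n\in\mathcal N}\bar r(n)\Pr(Z\ge n).$$

Write $N=N_k(\pi)$ and $q=q_{k,n}$. The expected number of retained visits among the first $q$ visits is $2^{-k}\mathbb E\min\{N,q\}$. Markov's inequality gives

$$\Pr(Z\ge n)\le\Pr(N>q)+\frac{\mathbb E\min\{N,q\}}{2^kn}\le\frac{2\,\mathbb E\min\{N,q\}}{2^kn}.$$

For the second inequality, $\Pr(N>q)=0$ if $q=T$. Otherwise $q=2^kn$ and $\Pr(N>q)\le\mathbb E\min\{N,q\}/q$. Substitution gives the level-$k$ terms of the lemma.

At level $J$, the response is $0$, so $X_t\le1\le\gamma_1$. Since $q_{J,1}=T$, the term $(J,1)$ covers all these visits. ∎

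### A.2 Proof of Lemma 2

We use random sampling in the manner of Clarkson and Shor (1989). For each novel pair, fix a router that certifies it. Keep each round independently with probability $1/q$. A novel pair $(t,j)$ *survives* if round $t$ is kept and its router has $\pi(x_s)\notin A_s$ on every kept round $s<t$. This has probability at least

$$q^{-1}(1-1/q)^{q-1}\ge1/(eq).$$

The kept contexts, each with its set of surviving experts, form a trial sequence. Let $Z$ be its length, and put $m=\lfloor T/q\rfloor\ge T/(2q)$. Cut it into $\lceil Z/m\rceil$ consecutive pieces of length at most $m$. Each piece is a trial sequence, so the expected number of survivors is at most

$$\big(1+T/(qm)\big)\Lambda(m)\le3\Lambda(m).$$

The number of novel pairs is therefore at most $3eq\Lambda(m)\le9q\Lambda(m)$. ∎

### A.3 Upper bound in Theorem 3

**Routing comparison.** Take a base router with regret at most $V$. Fix the environment's randomness and the retention coins in advance. The contexts, the distributions $p_t$, and the costs $\tilde c_t$ are then functions of earlier actions, so they form a valid direct-deferral environment. The costs have range at most $23L$, which gives

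$$\mathbb E\sum_t\big[\tilde c_t(I_t)-\tilde c_t(\pi(x_t))\big]\le23LV.$$

By definition,

$$C_t-C_t(\pi,f)=\tilde c_t(I_t)-\tilde c_t(\pi(x_t))+b_t(I_t)-b_t(\pi(x_t))+X_t.$$

**Cancelling response error.** Let $Q_{k,n}$ count the offers taken from account $(k,n)$, so that $\sum_tb_t(I_t)=\sum_{k,n}\gamma_nQ_{k,n}$. If the account never closes, it makes an offer on each of the first $q_{k,n}$ visits of $\pi$ to level $k$. If it closes, then $Q_{k,n}=q_{k,n}$. In either case, it contributes at least

$$\gamma_n\big(\min\{N_k(\pi),q_{k,n}\}-Q_{k,n}\big)$$

to $\sum_tb_t(\pi(x_t))$. Lemma 1 now gives

$$\mathbb E\sum_t\big[C_t-C_t(\pi,f)\big]\le23LV+2\sum_{k,n}\gamma_n\,\mathbb EQ_{k,n}.\tag{2}$$

**Cost of an account.** Fix $(k,n)$, and put $q=q_{k,n}$ and $m=\lfloor T/q\rfloor$. Every offer goes to a novel pair for the sets $A_t^k$ and is taken with conditional probability at most $2^{1-k}$. Lemma 2 and $q\le2^kn$ give $\mathbb EQ_{k,n}\le18n\Lambda(m)$. Also, $Q_{k,n}\le q\le T/m$ and $mn\le mq\le T$. Hence

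$$\gamma_n\mathbb EQ_{k,n}\le2\bar r(n)\min\{18\Lambda(m),T/(mn)\}\le36P_T(\bar r).$$

There are at most $L^2$ accounts. Substituting in (2) and letting $V\downarrow V_T(\Pi)$ proves the upper bound.

**Comparing the two sides.** Since $\Lambda(m)\le mK_\Pi$,

$$P_T(\bar r)\le P_T(r)+8\max_m\min\{\kappa K_\Pi m,\ T/m\}\le P_T(r)+8\min\{T,\sqrt{\kappa K_\Pi T}\}.$$

By (1), the last term is $O\big(\sqrt{\min\{K,d\}\ln(KT+1)}\big)\,V_T(\Pi)$. If $r(n)\ge\min\{n,\kappa\}$, then $\bar r\le9r$. Together with the lower bound, these facts give the two stated factors. ∎

## Appendix B. Proof of the lower bound

Fix a learner with worst-case regret $R$. By averaging, its expected regret is also at most $R$ when the environment and comparator are drawn jointly before play, independently of its coins. In B.1 and B.3, every fee is $1/2$.

### B.1 Embedding direct deferral

Given routing costs $c_t$, draw a uniform sign $\sigma_t$ and set $Y_t=\sigma_t\sqrt{(1+c_t(0))/2}$. Independently of the sign, expert $j$ answers $\langle0\rangle$ with probability $c_t(j)/(1+c_t(0))$, and $\langle Y_t\rangle$ otherwise.

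A comparator taking action $a$, free or not, has expected cost $(1+c_t(a))/2$. The learner's expected cost for action $a$ is at least this large, because the sign remains uniform after the answer $\langle0\rangle$.

The learner's observations can be simulated from $c_t(0)$ and $c_t(I_t)$. This gives a direct-deferral strategy with regret at most $2R$, whose $p_t$ is the conditional law of $I_t$ given the observed routing history. Hence $R\ge V_T(\Pi)/2$.

### B.2 A hard regression stream

The next lemma is the standard minimax duality for online learning (Abernethy et al., 2009), specialized to binary labels.

**Lemma 6.** *For every $n\ge1$ and $\varepsilon>0$, there is a finitely supported random tuple $(f,y_1,\dots,y_n)\in\mathcal F\times\{\pm1\}^n$, and answers $z_s$ determined by $y_{<s}$, such that the quantities*

$$\mu_s=\mathbb E[y_s\mid y_{<s}],\qquad\delta_s=1-\mu_s^2-\mathbb E\big[(y_s-f(z_s))^2\mid y_{<s}\big]$$

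*satisfy $\mathbb E\sum_s\delta_s\ge r(n)-\varepsilon$.*

*Proof.* On histories with binary labels, define $W_n=-\inf_f\sum_s(y_s-f(z_s))^2$ and

$$W_{s-1}=\sup_z\min_{\hat y\in[-1,1]}\max_{y=\pm1}\big\{(y-\hat y)^2+W_s\big\},$$

where $W_s$ is evaluated at the history extended by $(z,y)$. Playing the minimizing $\hat y$ guarantees regret at most $W_0$ on binary labels.

For real labels, round each past label independently to $\pm1$ with the same mean, and predict the expectation of the binary strategy's prediction. The loss is convex in the prediction, and a difference of two squared losses is affine in the label. This forecaster therefore also has regret at most $W_0$, so $r(n)\le W_0$.

By the minimax theorem, the inner min–max equals

$$\max_{\mu\in[-1,1]}\{1-\mu^2+\mathbb E\,W_s\},$$

where $y\in\{\pm1\}$ has mean $\mu$. Choose nearly maximizing $(z_s,\mu_s)$ at each history, and a nearly minimizing $f$ at each leaf. Telescoping gives $\mathbb E\sum_s\delta_s\ge W_0-\varepsilon$. Every forecaster has expected regret at least this large on the stream. Thus $W_0=r(n)$, and the forecaster above is optimal. ∎

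We will skip steps whose advantage is small relative to what remains. Write $\delta^+=\max\{\delta,0\}$ and put

$$U_s=\mathbb E\Big[\sum_{i\ge s}\delta_i^+\ \Big|\ y_{<s}\Big],\qquad U_{n+1}=\delta_{n+1}=0.$$

Call step $s$ *useful* if $\delta_s>U_s/(2n)$. This is determined by $y_{<s}$. We have $U_1\ge r(n)-\varepsilon$ and $\mathbb EU_s\le U_1$, so

$$\mathbb E\sum_{s\text{ not useful}}\delta_s^+\le U_1/2.\tag{3}$$

### B.3 Forcing the trial price

Fix $m,n$ with $mn\le T$ and a trial sequence of length $m$ with $\lambda=\Lambda(m)$ pairs. As in lower bounds for switching bandits (Garivier and Moulines, 2011), divide time into $m$ phases. Each has length $\ell=\lfloor T/m\rfloor\ge T/(2m)$, and phase $i$ repeats the $i$th context of the sequence. Leftover rounds use any context.

**The environment.** Each pair $v=(i,j)$ receives an independent copy of the stream in Lemma 6, with response $f^v$. It also has a pointer, initially at its first useful step. The pointer equals $n+1$ when no useful step remains. Write $\tau_v(t)$ for its value at the start of round $t$.

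The pair is *live* during phase $i$ while its pointer is at most $n$. Each query to a live pair moves its pointer to the next useful step.

On every round, $Y_t$ is a fresh uniform sign. An expert that is not live is *neutral*: it answers $\langle0\rangle$ or $\langle Y_t\rangle$ with equal probability. For a live pair with pointer $s$, put

$$\nu=\frac12+\frac{\delta_s}8-\frac{1-\mu_s^2}4.$$

Since $0<\delta_s\le1-\mu_s^2$, we have $\nu\in[1/4,1/2]$. Using a fresh coin, the expert answers as follows.

- With probability $\nu$, it answers $\langle0\rangle$.
- With probability $1/2-\nu$, it answers $\langle Y_t\rangle$.
- With probability $1/2$, it answers $z_s$ if $Y_t=y_s$, and $\langle Y_t\rangle$ otherwise.

**Information.** Let $\mathcal H_t$ be generated by the learner's coins, the environment's coins and outcomes from earlier rounds, and each stream's labels before its pointer. It determines the pointers, the learner's history, and $I_t$.

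Once these coins and outcomes are fixed, a feasible collection of prefixes is reached exactly when the streams begin with those prefixes. Hence, given $\mathcal H_t$, each stream has its original law conditioned on its own prefix.

**One-round costs.** Condition on $\mathcal H_t$. The free action costs $1$. A neutral expert costs any comparator $1$ in expectation, and costs the learner at least $1$.

Consider a live pair $v$ with pointer $s$. The event that the third case occurs and $Y_t=y_s$ has probability $1/4$ and is independent of the stream. On this event, the learner's expected loss is at least $1-\mu_s^2$, even if it is told that the event occurred. The expected loss of $f^v$ is $1-\mu_s^2-\delta_s$. In the first case, the learner loses at least $1$ in expectation and $f^v$ loses exactly $1$. In all other cases, $f^v$ loses nothing. Including the fee, the expected costs of querying $v$ satisfy

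$$\text{learner's cost}\ge1+\delta_s/8,\qquad\text{cost under }f^v=1-\delta_s/8.\tag{4}$$

**Spending and missed gains.** For $v=(i,j)$, use the advantages of its own stream to define

$$a_v=\mathbb E\sum_{t\in\text{phase }i}\mathbf 1\{I_t=j\}\,\delta_{\tau_v(t)},\qquad G_v=\mathbb E\sum_{t\in\text{phase }i}\delta_{\tau_v(t)}.$$

Both are nonnegative. Modify the environment so that all experts are neutral after phase $i$, which changes nothing up to the end of that phase. Compare with $(\pi_v,f^v)$, where $\pi_v$ is the witness of $v$. This router never queries a live pair outside phase $i$. By (4),

$$8R\ge G_v+\sum_{w\text{ in phases }1,\dots,i}a_w.$$

Applying this to every pair, including one in the last nonempty phase, gives

$$G_v\le8R\quad\text{for all }v,\qquad\sum_va_v\le8R.\tag{5}$$

**Every stream forces one of the two.** Fix $v$ and a round $t$ of its phase, and put $\tau=\tau_v(t)$. Split $\sum_s\delta_s^+$, whose mean is $U_1$, into three parts.

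1. Steps before $\tau$ that are not useful contribute at most $U_1/2$ in expectation, by (3).
2. Each useful step before $\tau$ was consumed by a query, so these steps contribute at most $a_v$.
3. Steps from $\tau$ onward have conditional mean $U_\tau\le2n\delta_\tau$ given $\mathcal H_t$.

Thus $U_1/2\le a_v+2n\,\mathbb E\delta_{\tau_v(t)}$. Averaging over the phase gives

$$U_1/2\le a_v+2nG_v/\ell.\tag{6}$$

Now average over the $\lambda$ pairs and use (5):

$$\frac{U_1}2\le\frac{8R}\lambda+\frac{32Rmn}T\le\frac{40R}{\min\{\lambda,T/(mn)\}}.$$

Let $\varepsilon\downarrow0$ and maximize over $m,n$ to obtain $R\ge P_T(r)/80$. This completes the proof of Theorem 3. ∎

### B.4 Odd responses

Suppose instead that $\mathcal Z$ is a symmetric subset of a vector space, contains $0$, and every $f\in\mathcal F$ is odd. The clipped odd polynomial responses of Montreuil et al. (2026) are an example. Then $R\ge P_T(r)/80$ holds without plain answers.

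A neutral expert answers $0$ at no fee. A live expert answers $Y_ty_sz_s$ at fee $\mu_s^2+\delta_s/2\in[0,1]$. The fee is determined by $\mathcal H_t$, and the sign $Y_ty_s$ is independent of the stream. A live query therefore costs the learner at least $1+\delta_s/2$ and costs $1-\delta_s/2$ under $f^v$. These margins exceed those in (4), and the rest of B.3 is unchanged.

## Appendix C. Proof of Theorem 4

**Upper bound.** Run the algorithm on the thresholds $\{0,1/T,\dots,1\}$. Any threshold disagrees with its nearest grid point on at most one round in expectation, which costs at most $5$. The grid has $\kappa=O(L^2)$, so its routing regret is $\widetilde O(\sqrt T)$ by (1).

We sharpen Lemma 2 in expectation. If rounds $s<t$ both survive in its proof, the later router satisfies $x_t\le\theta<x_s$. The survivors thus form a decreasing subsequence of the kept scores. The sampling coins are independent of the scores, so the expected number of kept decreasing subsequences of length $h$ is

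$$\binom Th\frac{q^{-h}}{h!}\le\Big(\frac{e^2T}{qh^2}\Big)^h.$$

This is at most $2^{-h}$ when $h\ge4\sqrt{T/q}$. The expected number of survivors is therefore at most $5\sqrt{T/q}$. With $m=\lfloor T/q\rfloor$, the expected number of novel pairs is at most $5eq\sqrt{T/q}\le20q\sqrt m$.

Appendix A.3 needs only this expectation. It therefore applies with $3\sqrt m$ in place of $\Lambda(m)$. The part of $\bar r$ involving $\kappa$ contributes $O(L^2\sqrt{\kappa T})$.

**Lower bound.** The thresholds $0$ and $1$ almost surely give the two constant routers. Appendix B.1 and (1) then give $R=\Omega(\sqrt T)$.

Fix $mn\le T$ and put $\lambda=\lfloor\sqrt m\rfloor$. Use the construction of B.3 with $\lambda$ phases of length $\ell=\lfloor T/\lambda\rfloor$ and one stream per phase. In phase $i$, the stream can be live only when

$$x_t\in\big(1-i/\lambda,\ 1-(i-1)/\lambda\big].$$

Its witness is the threshold $1-(i-1)/\lambda$, which queries on this interval and on none of the earlier ones.

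Let $a_v$ count only live queries, keep the definition of $G_v$, and include earlier scores in $\mathcal H_t$. The current score is independent of $\mathcal H_t$ and of the streams, so (4) holds after conditioning on it. It falls in the interval with probability $1/\lambda$, so the comparator gains $G_v/(8\lambda)$. Thus (5) becomes $G_v\le8\lambda R$ and $\sum_va_v\le8R$, while (6) is unchanged. It follows that

$$R\ge\frac{r(n)}{80}\min\Big\{\lambda,\frac T{\lambda^2n}\Big\}\ge\frac{r(n)}{160}\min\Big\{\sqrt m,\frac T{mn}\Big\}.$$

For complexity $B$, the maximum is $\widetilde\Theta(\max_m\min\{B\sqrt m,T/m\})$. The two terms balance at $m\asymp(T/B)^{2/3}$, which gives $B^{2/3}T^{1/3}$. ∎

## Appendix D. Proof of Proposition 5

Use the phases, fees, outcomes, and neutral experts of B.3. Delete one pair from the last nonempty phase. Its witness avoids all $\lambda=\Lambda(m)-1$ remaining pairs. Put $n=\min\{B,\lceil\ell/2\rceil\}$.

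**Uninformative vectors.** During its phase, each remaining pair answers $\langle0\rangle$ with probability $3/8$, $\langle Y_t\rangle$ with probability $3/8$, and an independent uniform vector otherwise. Such a query costs at least $9/8$ in expectation, while the deleted pair's witness pays $1$ per round. If every remaining pair is queried at least $n/4$ times in expectation, the regret is at least

$$\lambda n/32\ge\min\{B\Lambda(m),T/m\}/128.$$

**One informative pair.** Otherwise, by Markov's inequality, some pair $v$ is queried fewer than $n$ times with probability at least $3/4$. Draw a uniform nonconstant parity $f$. Change the vector answers of $v$ to be uniform subject to $f(z)=Y_t$, and make all experts neutral after its phase.

Through that phase, the two environments differ to the learner only in the vector–outcome pairs bought from $v$. Any $B$ independent uniform vectors in $\mathbb F_2^{2B}$ are linearly independent except with probability $2^{-B}$. A uniform parity labels linearly independent vectors uniformly, and it is constant with probability $2^{-2B}$. The laws of the first $B$ such pairs therefore differ by at most $2^{1-B}\le1/4$ in total variation. Hence $v$ is still queried fewer than $n$ times with probability at least $1/2$.

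During the phase of $v$, the comparator $(\pi_v,f)$ pays $7/8$ per round in expectation. Even given $f$, querying $v$ costs the learner at least $7/8$, and every other action costs at least $1$. Other phases contribute nonnegative regret. The regret is thus at least

$$\frac18\cdot\frac12\cdot\frac\ell2\ge\frac{T}{64m}.$$

Some fixed $f$ attains this average. For that $f$, the rounds are independent and ignore the learner's actions. ∎
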